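\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1.3in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Convexity Does Not Beat Brute Force:\\
Sharp Bounds for Semidefinite Programs that Minimize Circuit Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacot observed that the functions that circuits with $O(\epsilon^{-\gamma})$ gates approximate within $\epsilon$ form an essentially convex set when $\gamma>2$, the Harder than Monte Carlo (HTMC) regime. He proposed to use this convexity to minimize circuit size. We determine the cost of doing so with linear or semidefinite programs, without any hardness assumption. On $N$ points, the smallest program describing a norm that lies between the HTMC norms of exponents $\gamma\le\gamma'$ has size $\exp(N^{\gamma/\gamma'+o(1)})$. For regression on $\alpha$-H\"older HTMC functions in dimension $d>\alpha\gamma$, the best risk reachable with programs of size $\exp(N^\tau)$ is $N^{-\rho+o(1)}$, where $\rho$ is the median of $\frac{2\alpha}{2\alpha+d}$, $\frac{2\tau}{\gamma}$ and $\frac{2}{2+\gamma}$. For Boolean functions, separating circuits of size $s$ from random functions by a polynomial factor takes size $2^{\Theta(s\log s)}$. Thus a program that improves on the rates given by smoothness alone must be essentially as large as a list of the relevant circuits.
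\end{abstract}

\section{Introduction}

A learner that could find the smallest circuit fitting its data would adapt to almost any structure in the target. The obstacle is computational. It has been suspected since the 1950s that the Minimum Circuit Size Problem (MCSP) requires \emph{perebor}, or exhaustive search \citep{trakh}.

Jacot \citep{jacot} suggested a way around this obstacle. For real functions that are hard enough to approximate, circuit size is equivalent to a norm, the HTMC norm. He states a sandwich bound that places a complexity measure for ResNets between two HTMC norms, and he sets the goal of finding a convex measure with such a bound, as a source of convex algorithms for the MCSP. His own convex formulation is a LASSO with one variable per circuit. Its size does not settle the matter, since a convex body with very many extreme points, such as the nuclear norm ball, can have a small description with auxiliary variables.

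In this paper we find the size of the best formulation, among all linear and semidefinite programs with arbitrary auxiliary variables and arbitrary real coefficients. There are three results, each with matching upper and lower bounds:
\begin{itemize}
\item Sandwich bounds: on $N$ points, a norm between the HTMC norms of exponents $\gamma\le\gamma'$ needs size $\exp(N^{\gamma/\gamma'+o(1)})$. For the exponents of \citep{jacot} this is about $\exp(\sqrt N)$.
\item Learning: a convex learner reaches mean squared error $\epsilon^2$ in only two ways. Either it has the $\epsilon^{-(2+d/\alpha)}$ samples that local averaging needs, or it has $\epsilon^{-(2+\gamma)}$ samples and size $\exp(\epsilon^{-\gamma})$. This holds for every regularizer, even one selected from an exponentially long list after seeing the data.
\item Boolean circuits: for polynomial approximation factors, semidefinite programs need size $2^{\Theta(s\log s)}$, the number of circuits of size $s$ up to the constant in the exponent.
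\end{itemize}

\subsection{Related Works}

\textbf{HTMC Regime:} The norms and the question come from \citep{jacot}. Our construction in Section \ref{sec:construction} is a truncated version of the LASSO proposed there, and its analysis adapts the multilevel decomposition of that paper and Maurey's sampling argument \citep{pisier}. We do not rely on the theorems of \citep{jacot}.

\textbf{Hardness of the MCSP:} Efficient algorithms would break pseudorandom functions \citep{rr,kc}, which gives conditional hardness. For compression problems of this type, non-uniform algorithms can save a constant factor in the exponent of brute force \citep{hiw,mp}. The closest unconditional result is that of Austrin and Risse \citep{ar}: the sum-of-squares proof system needs degree $s^{1-\epsilon}$ to refute the standard encoding of ``$f$ has a circuit of size $s$''. Their bound concerns one hierarchy and every $f$, while ours concerns every semidefinite program and random $f$. An unconditional barrier for $\mathrm{AC}^0$-natural proofs appears in \citep{lstu}.

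\textbf{Extended Formulations:} Small programs give factorizations of slack matrices \citep{yan,fmptw,gpt}, which can be rescaled to have bounded factors \citep{bdp}. Lee, Raghavendra and Steurer \citep{lrs} proved superpolynomial semidefinite lower bounds for explicit polytopes. Exponential bounds were obtained recently for matchings \citep{openai}, for constraint satisfaction \citep{kl}, and for approximations of several polytopes through bounded independence \citep{bi}. The principle that bounded independence defeats small programs is thus not ours, and \citep{bi} also obtains independence from polynomial interpolation. We need a version for averages of convex functions, in which the independence may be far below the dimension and the error may be as small as $N^{-\Omega(k)}$. Section \ref{sec:independence} gives a self-contained proof. Its test functional is a form of pseudo-calibration \citep{bhk}, used against linear programs in \citep{bcr}, and its induction on a trace inequality is modeled on matrix hypercontractivity \citep{bcl,brw}.

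\textbf{Convex Estimators:} Chandrasekaran and Jordan \citep{cj} trade program size against sample size, and prove upper bounds only. Bach \citep{bach} and Pilanci and Ergen \citep{pe} study convex formulations of shallow networks. Lower bounds are known for particular hierarchies \citep{wgl}, and for convex penalties in proportional linear regression, irrespective of size \citep{cm}. We know of no earlier determination of the best risk as a function of program size.

\section{Setup and Main Results}

We compare two measures of size: the number of gates of a circuit, and the dimension of a semidefinite program.

\subsection{Circuit computation}

Fix $d\geq1$ and $\alpha\in(0,1]$. We work on the grid $\X=\{0,2^{-M},\dots,1-2^{-M}\}^d$. A point has $n=dM$ binary digits, and there are $N=2^n$ points. Functions are vectors in $\R^\X$, with Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|_2$. With $\pi$ the uniform distribution, we write
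\[
\|f\|_\pi^2=\frac1N\|f\|_2^2,\qquad
\|f\|_{C^\alpha}=\|f\|_\infty+\max_{x\ne x'}\frac{|f(x)-f(x')|}{\|x-x'\|_\infty^\alpha}.
\]
Throughout, $N$ is large and $\log$ is in base 2. Constants $C$ and the notation $O(\cdot)$, $\asymp$ may depend on $d$ and on the fixed exponents.

A circuit has AND, OR and NOT gates of fan-in at most two, and reads the digits of $x$. It returns $aI(x)$, where $I(x)$ is an integer whose sign and binary digits are the values of distinct gates. As in \citep{jacot}, the scale $a\in\R$ is free and the empty circuit returns $0$. For $L=L_2(\pi)$ or $L_\infty$, let $\mathsf C(f,\epsilon;L)$ be the least number of gates needed to approximate $f$ within $\epsilon$. The HTMC norm is defined by
\[
\|f\|_{M^\gamma(L)}^\gamma=\sup_{\epsilon>0}\epsilon^\gamma\,\mathsf C(f,\epsilon;L).
\]
It is homogeneous, and $\|f\|_\infty\le\|f\|_{M^\gamma(L_\infty)}$ because a circuit with fewer than one gate returns $0$. If $f$ is computed exactly with $s$ gates, then
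\begin{equation}\label{eq:exact}
\|f\|_{M^\gamma(L_\infty)}\le s^{1/\gamma}\|f\|_\infty .
\end{equation}
For $h:\X\to\{\pm1\}$ let $|h|\geq 1$ be the least number of gates that compute it, and let $\mathcal F_s=\{h:|h|\le s\}$. The letter $\sigma$ denotes a vector of signs, uniformly distributed when it is random.

\subsection{Semidefinite computation}

Let $\mathbb S^r_+$ be the cone of positive semidefinite (PSD) $r\times r$ matrices. A set has \emph{size} at most $r$ if it is an affine image of the intersection of $\mathbb S^r_+$ with an affine subspace. A function $\Phi$ has size at most $r$ if $\Phi(u)=\inf\{t:(u,t)\in K\}$ for a set $K$ of size at most $r$. Linear programs with $r$ nonnegative variables are the diagonal case. We charge nothing for finding the program or for the precision of its coefficients.

\subsection{The cost of a sandwich bound}

\begin{thm}\label{thm:sandwich}
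Let $1<\gamma\le\gamma'$ and $2<\gamma'<d/\alpha$.
\begin{enumerate}
\item Every sequence of norms on $\R^\X$ that satisfies, uniformly in $f$,
\[
N^{-o(1)}\|f\|_{M^{\gamma'}(L_2(\pi))}\le\|f\|\le N^{o(1)}\left(\|f\|_{M^\gamma(L_\infty)}+\|f\|_{C^\alpha}\right)
\]
has size at least $\exp(N^{\gamma/\gamma'-o(1)})$.
\item There is a norm, given by a linear program of size $\exp(O(nN^{\gamma/\gamma'}))$, with
\[
\frac1{Cn}\left(\|f\|_{M^{\gamma'}(L_2(\pi))}+\|f\|_{C^\alpha}\right)\le\|f\|\le Cn\left(\|f\|_{M^\gamma(L_\infty)}+\|f\|_{C^\alpha}\right).
\]
\end{enumerate}
\end{thm}

\begin{proof}[Structure of the proof]
Small circuits can compute $k$-wise independent signs. By Section \ref{sec:independence}, a norm of size $2^{O(k)}$ is not much larger on uniform signs than on these, whereas the HTMC norm is. Part 1 is proved in Section \ref{sec:lower} and part 2 in Section \ref{sec:construction}.
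\end{proof}

The restriction $\gamma'<d/\alpha$ excludes sandwich bounds that carry no information about circuits. For $\gamma'>d/\alpha$, a table of values on cells of side $\epsilon^{1/\alpha}$ shows that the H\"older norm itself satisfies both inequalities, and this norm has size $O(N^2)$.

The exponents in \citep{jacot} are $\gamma=\omega-\delta$, $\gamma'=2\omega+\delta$ and $\alpha=1/\gamma$, with $\omega>1$ and $\delta$ small. For these exponents the theorem applies as soon as $d\ge3$, and $\gamma/\gamma'$ is close to $\frac12$. A tight sandwich, $\gamma=\gamma'$, costs $\exp(N^{1+o(1)})$.

\subsection{The scaling law of convex learners}

A good estimator need not approximate the HTMC norm, so learning requires its own theorem. We observe $y=f+\xi$, where $\xi$ is a standard Gaussian vector in $\R^\X$ and $f$ belongs to
\[
\mathcal B=\{f:\|f\|_{M^\gamma(L_\infty)}\le1,\ \|f\|_{C^\alpha}\le1\}.
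\]
A \emph{program} is a set $K\subset\R^\X\times\R$ for which
\begin{equation}\label{eq:program}
\max_{(g,t)\in K}\ \ip yg-t
\end{equation}
is attained for every $y$. A \emph{convex learner of budget $r$} has a list of at most $r$ programs, each of size at most $r$. Given $y$, it selects a program and an optimal solution $(g,t)$ by any measurable rule, and returns $\hat f=g$.

Minimizing $\frac12\|y-g\|_2^2+\mathrm{pen}(g)$ is the case $K=\{t\ge\frac12\|g\|_2^2+\mathrm{pen}(g)\}$. This covers kernel ridge regression, the LASSO over any finite dictionary, nuclear norm penalties and sum-of-squares relaxations. For a non-convex penalty, such as the representation cost of a network, the convex hull of this set is an exact convex reformulation, and the theorem bounds its size. The selection rule covers tuning by cross-validation. We do not assume that the feasible functions include $\mathcal B$.

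\begin{thm}\label{thm:scaling}
Let $2<\gamma<d/\alpha$ and $\tau>0$. Over convex learners of budget $r=2^{\lceil N^\tau\rceil}$,
\[
\inf_{\hat f}\sup_{f\in\mathcal B}\E\|\hat f-f\|_\pi^2=N^{-\rho+o(1)},\qquad
\rho=\min\left\{\frac2{2+\gamma},\ \max\left\{\frac{2\tau}\gamma,\frac{2\alpha}{2\alpha+d}\right\}\right\}.
\]
This rate is attained by a single program.
\end{thm}

\begin{proof}[Structure of the proof]
From a learner that is too accurate we extract a set of small size which nearly contains most of a $k$-wise independent family. Its Gaussian width is large by Section \ref{sec:independence}, and small by the optimality of the solutions of \eqref{eq:program}. See Section \ref{sec:risk}.
\end{proof}

There are three phases. Up to $\tau=\frac{\alpha\gamma}{2\alpha+d}$, computability does not improve the exponent at all, and the curse of dimensionality applies in full. The risk then decreases as $(\log r)^{-2/\gamma}$. At $\tau=\frac\gamma{2+\gamma}$ it reaches the rate $N^{-2/(2+\gamma)}$ that motivates circuit size minimization in \citep{jacot}.

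\subsection{Boolean circuits}

For the classical MCSP we can also recover the logarithm in the exponent.

\begin{thm}\label{thm:boolean}
Let $n^4\le s\le N$.
\begin{enumerate}
\item Every seminorm of size $r$ that is at most $1$ on $\mathcal F_s$ satisfies
\[
\E\|\sigma\|\le C\sqrt n\;N^{C\log(Nr)/(s\log s)}.
\]
\item There is a norm of size $2^{Cs\log s}$ that is at most $1$ on $\mathcal F_s$ and has $\E\|\sigma\|\ge\frac1C\sqrt{N/(s\log s)}$.
\end{enumerate}
In particular, if $s\le N^{1-\delta}$ and $0<\beta<\delta/2$ are such that $\delta,\beta$ are fixed, the least size at which $\E\|\sigma\|\ge N^\beta$ is possible is $2^{\Theta(s\log s)}$.
\end{thm}

The proof is in Section \ref{sec:lower}. Part 1 is an unconditional barrier in the spirit of natural proofs \citep{rr}: up to size $2^{s/n}$, a semidefinite seminorm rates a random function at most $O(\sqrt n)$ times higher, on average, than the worst circuit of size $s$.

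\section{Semidefinite Programs and Bounded Independence}\label{sec:independence}

This section does not involve circuits. Section \ref{sec:basic} turns a program into a PSD-valued function on the cube. Section \ref{sec:smoothing} shows that noise makes such a function nearly a sum of squares of low degree. Section \ref{sec:comparison} deduces the comparison between uniform and $k$-wise independent signs.

\subsection{Basic Properties}\label{sec:basic}

Affine images and affine sections do not increase size. Size is subadditive under products and intersections, by using block diagonal matrices, and imposing a linear inequality adds at most one. A polytope with $J$ vertices has size at most $J$. By Schur complements, a Euclidean ball in $\R^m$ and the epigraph of $\frac12\|\cdot\|_2^2$ on $\R^m$ have size at most $m+1$.

The convex hull of nonempty bounded sets $Q_j=\{\Pi_jX+b_j:X\succeq0,\ \mathcal A_jX=a_j\}$ of sizes $r_j$ has size at most $\sum_j(r_j+1)$. Indeed it consists of the points $\sum_j(\Pi_jX_j+\theta_jb_j)$ with $\theta$ a probability vector, $X_j\succeq0$ and $\mathcal A_jX_j=\theta_ja_j$. When $\theta_j=0$, boundedness forces $\Pi_jX_j=0$.

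The next statement combines the standard factorization and rescaling \citep{gpt,bdp}.

\begin{prop}\label{prop:factor}
Let $K$ have size $r$. Take finitely many points $p_h\in K$ and finitely many affine functions $\ell_\sigma$ that are nonnegative on $K$, with $\ell_\sigma(p_h)\le D$. There are PSD matrices $W(\sigma),V_h$ of dimension $R\le r+1$ such that
\[
\ell_\sigma(p_h)=\tr(W(\sigma)V_h),\qquad\tr W(\sigma)\le R,\qquad\tr V_h\le D.
\]
\end{prop}

\begin{proof}
Lift each $p_h$ to a feasible matrix $X_h$, and restrict the program to matrices supported on the range of the average of the $X_h$. That average is now strictly feasible. By strong duality, $\ell_\sigma$ agrees on the affine feasible space with $X\mapsto\tr(W'_\sigma X)+w_\sigma$, for some $W'_\sigma\succeq0$ and $w_\sigma\ge0$. Set $W(\sigma)=W'_\sigma\oplus w_\sigma$ and $V_h=X_h\oplus1$.

If all $W(\sigma)$ vanish, take $V_h=0$. Otherwise compress all matrices to the sum of the ranges of the $W(\sigma)$, and let $\bar W\succ0$ maximize the determinant on their convex hull. Conjugating $W(\sigma)$ by $\bar W^{-1/2}$ and $V_h$ by $\bar W^{1/2}$, we may assume $\bar W=I$. Maximality gives $\tr(W(\sigma)-I)\le0$. Finally $\tr V_h=\tr(\bar WV_h)$ is an average of the numbers $\ell_\sigma(p_h)$.
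\end{proof}

\subsection{Smoothing Bound}\label{sec:smoothing}

For the rest of Section \ref{sec:independence}, let $B\le N$ be a dimension and set
\begin{equation}\label{eq:params}
24\le\lambda\le N,\qquad p=1+\frac1n,\qquad c=\frac1{\sqrt{32\lambda n}}.
\end{equation}
Note that $\lambda^{p-1}\le2$. We use the convexity of $Y\mapsto\tr Y^p$, the operator monotonicity of $t\mapsto t^{p-1}$, and the divided difference formula for derivatives of matrix functions \citep{bhatia}. We begin with a single bit.

\begin{prop}\label{prop:bit}
Let $Y_s=Y+s\Delta$ be PSD for $s=\pm1$. There is a PSD matrix $Z$ of twice the dimension such that
\[
\begin{pmatrix}I&\frac{\sigma}{\sqrt\lambda}I\end{pmatrix}Z\begin{pmatrix}I\\ \frac{\sigma}{\sqrt\lambda}I\end{pmatrix}=Y_{c\sigma}\quad(\sigma=\pm1),
\qquad
\tr Z^p\le\frac{\tr Y_1^p+\tr Y_{-1}^p}2 .
\]
\end{prop}

\begin{proof}
By perturbation and compactness we may assume $Y_{\pm1}\succ0$. Since $-Y\preceq\Delta\preceq Y$,
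\begin{equation}\label{eq:order}
(1-|s|)Y\preceq Y_s\preceq(1+|s|)Y .
\end{equation}
Let $G_s=Y_s^{1/2}$, $K_0=\frac12(G_c+G_{-c})$, $K_1=\frac12(G_c-G_{-c})$, and
\[
Z=\begin{pmatrix}K_0\\ \sqrt\lambda K_1\end{pmatrix}\begin{pmatrix}K_0&\sqrt\lambda K_1\end{pmatrix}.
\]
The identity holds because $(K_0+\sigma K_1)^2=Y_{c\sigma}$. For the inequality, write $F(s)=\tr Y_s^p$ and $\Gamma=\max_{|s|\le1/2}F''(s)$. We show that
\begin{equation}\label{eq:twosteps}
\tr Z^p\le F(0)+\frac\Gamma8\le\frac{F(1)+F(-1)}2 .
\end{equation}

(1) As $K_0^2+K_1^2=Y$, the matrix $Z$ has the same nonzero eigenvalues as $U=Y+(\lambda-1)K_1^2$, and $U\preceq\lambda Y$. Convexity and operator monotonicity give
\[
\tr Z^p-F(0)\le p\tr\big(U^{p-1}(U-Y)\big)\le2p\lambda\tr(Y^{p-1}K_1^2).
\]
In an eigenbasis of $Y_s$, with eigenvalues $y_a$, we have $(G'_s)_{ab}=\Delta_{ab}/(\sqrt{y_a}+\sqrt{y_b})$. Therefore
\begin{align*}
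F''(s)=p\sum_{a,b}\Delta_{ab}^2\frac{y_a^{p-1}-y_b^{p-1}}{y_a-y_b}
&\ge p(p-1)\sum_{a,b}\Delta_{ab}^2\max(y_a,y_b)^{p-2}\\
&\ge\frac pn\tr\big(Y_s^{p-1}(G_s')^2\big),
\end{align*}
where the quotient is a derivative when $y_a=y_b$. For $|s|\le c\le\frac12$, \eqref{eq:order} gives $Y^{p-1}\preceq2Y_s^{p-1}$. Applying Cauchy--Schwarz to $K_1=\frac12\int_{-c}^cG'_s\,ds$ yields
\[
\tr(Y^{p-1}K_1^2)\le\frac c2\int_{-c}^c\tr\big(Y^{p-1}(G'_s)^2\big)ds\le\frac{2c^2n}p\Gamma .
\]
Hence $\tr Z^p-F(0)\le4\lambda c^2n\Gamma=\Gamma/8$.

(2) For some $\kappa>0$ we have $t^{p-1}=\kappa\int_0^\infty(\frac1u-\frac1{t+u})u^{p-1}du$. It follows that $F''(s)=H(Y_s)$, where
\[
H(P)=p\kappa\int_0^\infty\tr\big((P+uI)^{-1}\Delta(P+uI)^{-1}\Delta\big)u^{p-1}du .
\]
The function $H$ is decreasing in the PSD order and homogeneous of degree $p-2$. For $|s|,|s'|\le\frac12$, \eqref{eq:order} gives $Y_s\preceq3Y_{s'}$, so $F''(s)\ge\Gamma/3$ on $[-\frac12,\frac12]$. Since $F''\ge0$ everywhere,
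\[
\frac{F(1)+F(-1)}2-F(0)=\frac12\int_{-1}^1(1-|s|)F''(s)\,ds\ge\frac12\cdot\frac34\cdot\frac\Gamma3=\frac\Gamma8 .
\]
This proves \eqref{eq:twosteps}.
\end{proof}

Write $\sigma^S=\prod_{i\in S}\sigma_i$. The noise operator $T_c$ multiplies $\sigma^S$ by $c^{|S|}$. It is the product of the averaging operators $T^{(i)}$ that replace $\sigma_i$ by $c\sigma_i$ in the multilinear expansion.

\begin{prop}\label{prop:smooth}
Let $W:\{\pm1\}^B\to\mathbb S_+^R$ satisfy $\tr W\le R$. Then $T_cW=GG^\top$ for a matrix-valued function $G$ whose homogeneous part $G_j$ of degree $j$ satisfies
\[
\E\|G_j(\sigma)\|_F^2\le R^2(2/\lambda)^j .
\]
\end{prop}

\begin{proof}
We construct PSD matrices $W_i(\sigma_{i+1},\dots,\sigma_B)$, with $R\times R$ blocks indexed by pairs of subsets of $\{1,\dots,i\}$, such that $\E\tr W_i^p\le R^p$ and
\[
\sum_{S,S'}\lambda^{-(|S|+|S'|)/2}\sigma^S\sigma^{S'}(W_i)_{S,S'}=T^{(1)}\cdots T^{(i)}W(\sigma).
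\]
Start with $W_0=W$. For each value of $(\sigma_{i+2},\dots,\sigma_B)$, let $W_{i+1}$ be the matrix given by Proposition \ref{prop:bit} for $Y_{\pm1}=W_i(\pm1,\sigma_{i+2},\dots,\sigma_B)$. The trace bound is preserved. So is the identity, because its left side is a linear function of $W_i$ whose coefficients do not involve $\sigma_{i+1}$, and thus commutes with $T^{(i+1)}$.

We end with a constant matrix $Z=W_B$ with $\tr Z^p\le R^p$. Let $L_S$ be block row $S$ of $Z^{1/2}$, and set $G(\sigma)=\sum_S\lambda^{-|S|/2}\sigma^SL_S$. Then $GG^\top=T_cW$. The projection $\Pi_j$ onto the blocks with $|S|=j$ has rank at most $R2^{nj}$. By H\"older's inequality with exponents $n+1$ and $p$,
\[
\E\|G_j\|_F^2=\lambda^{-j}\tr(\Pi_jZ)\le\lambda^{-j}(R2^{nj})^{\frac1{n+1}}R\le R^2(2/\lambda)^j .\qedhere
\]
\end{proof}

\subsection{Comparison Bound}\label{sec:comparison}

A random $h\in\{\pm1\}^B$ is \emph{$k$-wise independent} if $\E h^S=0$ whenever $0<|S|\le k$. We write $\osc\Phi$ for the difference between the maximum and the minimum of $\Phi$ on $[-1,1]^B$.

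\begin{thm}\label{thm:compare}
Let $\Phi:\R^B\to\R$ have size $r$, and let $h$ be $k$-wise independent with $k\ge4$. With $\lambda$ and $c$ as in \eqref{eq:params},
\[
\E\Phi(c\sigma)\le\E\Phi(h)+24(r+1)^2(6/\lambda)^{k/8}\osc\Phi .
\]
\end{thm}

\begin{proof}
Let $K$ represent $\Phi$, fix $\zeta>0$, and choose $(h,t_h)\in K$ with $t_h\le\Phi(h)+\zeta$ for each sign vector $h$. Let $v(\sigma)$ be a subgradient of the convex function $\Phi$ at $c\sigma$. Then
\[
\ell_\sigma(u,t)=t-\Phi(c\sigma)-\ip{v(\sigma)}{u-c\sigma}
\]
is nonnegative on $K$. The point $c\sigma+\frac13(c\sigma-h)$ lies in the cube, so $\ip{v(\sigma)}{c\sigma-h}\le3\osc\Phi$. Thus $\ell_\sigma(h,t_h)\le D:=4\osc\Phi+\zeta$. Let $W(\sigma),V_h$ be given by Proposition \ref{prop:factor}. With $m=\lfloor k/4\rfloor$, we evaluate in two ways the number
\[
\mathcal L=\sum_{|S|\le2m}c^{|S|}\,\E_h\E_\sigma\big[h^S\sigma^S\ell_\sigma(h,t_h)\big].
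\]

(1) Expand $\ell_\sigma(h,t_h)$. A term that depends only on $h$, or only on $\sigma$, contributes its mean. Since $2m+1\le k$, a term $v_i(\sigma)h_i$ contributes only through $S=\{i\}$, and gives $c\,\E[v_i(\sigma)\sigma_i]$. The contributions of $\ip{v(\sigma)}h$ and $\ip{v(\sigma)}{c\sigma}$ therefore cancel, and
\[
\mathcal L=\E t_h-\E\Phi(c\sigma).
\]

(2) By the factorization, $\mathcal L=\E_h\tr\big((T_cW)^{\le2m}(h)V_h\big)$, where the superscript denotes truncation of the multilinear expansion. Take $G$ from Proposition \ref{prop:smooth} and split it as $G=G^{\le m}+H$. Put $\theta=(6/\lambda)^{(m+1)/2}\le\frac12$, and let $\|\cdot\|_{L_q}$ be the $L_q$ norm of the Frobenius norm under the uniform measure.

Bonami's inequality \citep{od} states that $\|g\|_{L_4}\le3^{j/2}\|g\|_{L_2}$ for a real polynomial $g$ of degree $j$. It extends to matrices by applying the triangle inequality in $L_2$ to the sum of the squared entries. Hence
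\[
\|H\|_{L_2}\le\|H\|_{L_4}\le R\sum_{j>m}(6/\lambda)^{j/2}\le2R\theta .
\]
Also $\|G(\sigma)\|_F^2=\tr T_cW(\sigma)\le R$ pointwise. The remainder
\[
E=T_cW-G^{\le m}(G^{\le m})^\top=GH^\top+HG^\top-HH^\top
\]
thus satisfies $\|E\|_{L_2}\le4R^{3/2}\theta+4R^2\theta^2\le6R^2\theta$.

The function $G^{\le m}(G^{\le m})^\top$ is PSD and has degree at most $2m$, so its contribution to $\mathcal L$ is nonnegative. The polynomial $\|E^{\le2m}\|_F^2$ has degree at most $4m\le k$, so it has the same mean under $h$ as under $\sigma$. As $\|V_h\|_F\le D$, we get
\[
\mathcal L\ge-D\|E^{\le2m}\|_{L_2}\ge-6R^2\theta D .
\]
Use $m+1>k/4$ and let $\zeta\to0$.
\end{proof}

\begin{prop}\label{prop:norm}
If a seminorm on $\R^N$ has size $r$ and $h$ is $k$-wise independent with $k\ge4$, then
\[
\E\|\sigma\|\le C\sqrt n\,(Nr)^{16/k}\,\E\|h\| .
\]
\end{prop}

\begin{proof}
The $i$-th basis vector equals $\E[h_ih]$, so the seminorm is at most $N\E\|h\|$ on the cube. Set $\lambda=24\big(24N(r+1)^2\big)^{8/k}\le C(Nr)^{16/k}$. If $\lambda>N$, the bound on the cube suffices. Otherwise Theorem \ref{thm:compare} gives $c\,\E\|\sigma\|\le2\E\|h\|$, and $1/c\le6\lambda\sqrt n$.
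\end{proof}

\section{Convex Programs for Circuit Size}

We now return to circuits. After some preliminaries, we prove the lower bounds for norms, then the matching construction, and finally the scaling law.

\subsection{Basic Properties}

Circuits with at most $s\ge1$ gates compute at most $(s+n)^{Cs}$ integer maps $I$. Any map from $m$ bits to $m'$ bits is computed by a table with $O(m'2^m)$ gates.

\begin{prop}\label{prop:random}
With probability at least $\frac12$, $\|\sigma\|_{M^{\gamma'}(L_2(\pi))}\ge(N/n)^{1/\gamma'}/C$.
\end{prop}

\begin{proof}
If $\|aI-\sigma\|_\pi\le\frac12$, then the sign of $aI$ agrees with $\sigma$ on at least $3N/4$ points. For a fixed $I$ and a fixed sign of $a$, this has probability at most $e^{-N/8}$. A union bound gives $\mathsf C(\sigma,\frac12;L_2(\pi))\ge N/(Cn)$ with probability at least $\frac12$.
\end{proof}

To keep the logarithm in Theorem \ref{thm:boolean}, we evaluate a random polynomial by combining the splitting of Paterson and Stockmeyer \citep{ps}, Lupanov's circuits for linear maps \citep{lup}, and the following theorem \citep{cc,stv}. For an absolute constant $C$ and every $n$, there are $\mathbb F_2$-linear forms $\phi_i,\psi_i$ on $\mathbb F_{2^n}$ and elements $w_i\in\mathbb F_{2^n}$ such that
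\begin{equation}\label{eq:chud}
uv=\sum_{i\le Cn}\phi_i(u)\psi_i(v)w_i\qquad\text{for all }u,v\in\mathbb F_{2^n}.
\end{equation}

\begin{prop}\label{prop:kwise}
For $n^4\le s\le N$, there is a $k$-wise independent random element of $\mathcal F_s$ with $k\ge s\log s/(Cn)$.
\end{prop}

\begin{proof}
Identify $\X$ with $\mathbb F_{2^n}$ through its digits, and let $\mathrm{Tr}$ be the trace to $\mathbb F_2$. For independent uniform $q_{ab}\in\mathbb F_{2^n}$, set
\[
h(x)=(-1)^{\mathrm{Tr}\,q(x)},\qquad q(x)=\sum_{0\le a,b<\ell}q_{ab}x^{a+\ell b}.
\]
By interpolation, $h$ is $\ell^2$-wise independent. By \eqref{eq:chud},
\[
\mathrm{Tr}\,q(x)=\sum_{i\le Cn}\sum_a\phi_i(x^a)\sum_b\mathrm{Tr}(q_{ab}w_i)\,\psi_i(x^{\ell b}).
\]
The $2\ell$ powers of $x$ and all their linear forms cost $O(\ell n^2)$ gates. For each $i$, the inner sums apply a fixed $\ell\times\ell$ matrix over $\mathbb F_2$ to a vector. This costs $O(\ell^2/\log\ell)$ gates: cut the vector into groups of $\lfloor\log\ell\rfloor$ bits, form all subset sums in each group, and add one of them per group for each row. The total is $O(n\ell^2/\log\ell+\ell n^2)$.

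Take $\ell=\lfloor\delta\sqrt{s\log s/n}\rfloor$ for a small constant $\delta$. Since $n^4\le s\le2^n$, we have $\ell\ge s^{1/3}$ for large $n$, and $\ell n^2\le\delta s$. The total is $O(\delta s)$, which is at most $s$.
\end{proof}

\subsection{Lower Bound}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:boolean}]
(1) Insert Proposition \ref{prop:kwise} into Proposition \ref{prop:norm}.

(2) The set $\mathcal F_s$ is symmetric and contains the parities, so its convex hull is the unit ball of a norm. This norm has size at most $\#\mathcal F_s\le2^{Cs\log s}$. By Hoeffding's inequality, $\max_{h\in\mathcal F_s}\ip\sigma h\le C\sqrt{Ns\log s}$ with probability at least $\frac12$. Conclude with $N=\ip\sigma\sigma\le\|\sigma\|\max_{h\in\mathcal F_s}\ip\sigma h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sandwich}, part 1]
Let the norm have size $r$, and set $s=\lceil n^4\log(Nr)\rceil$. If $s>N$ we are done. Otherwise Proposition \ref{prop:kwise} gives a $k$-wise independent $h\in\mathcal F_s$ with $k\ge\log(Nr)$. By \eqref{eq:exact}, $\|h\|_{M^\gamma(L_\infty)}\le s^{1/\gamma}$. Every sign vector has H\"older norm at most $3N^{\alpha/d}$. Propositions \ref{prop:random} and \ref{prop:norm} now give
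\[
N^{1/\gamma'-o(1)}\le\E\|\sigma\|\le C\sqrt n\,\E\|h\|\le N^{o(1)}\big(s^{1/\gamma}+N^{\alpha/d}\big).
\]
Since $\alpha/d<1/\gamma'$, this forces $s\ge N^{\gamma/\gamma'-o(1)}$, and the same bound follows for $\log r$.
\end{proof}

\subsection{Construction Bound}\label{sec:construction}

\begin{proof}[Proof of Theorem \ref{thm:sandwich}, part 2]
Let $S=\lceil N^{\gamma/\gamma'}\rceil$ and $w_h=|h|^{1/\gamma}\ge1$. Define the norm
\[
\|f\|_*=\min\Big\{\sum_{h\in\mathcal F_S}w_h|\beta_h|+N^{1/\gamma'}\|g\|_\infty\ :\ f=\sum_{h\in\mathcal F_S}\beta_hh+g\Big\}.
\]
Then $\|f\|=\|f\|_*+\|f\|_{C^\alpha}$ is given by a linear program of size $2^{O(nS)}$. It remains to compare $\|\cdot\|_*$ with the two HTMC norms.

(RHS) Suppose $\|f\|_{M^\gamma(L_\infty)}\le1$. For $j\ge0$, take a circuit $aI$ with at most $2^{\gamma j}$ gates that is within $2^{-j}$ of $f$. It is bounded by $2$. Keep the sign of $I$ and its $j+2$ leading digits, counted from the highest digit that is ever nonzero. This changes $aI$ by at most $2^{-j}$. A table on these bits rounds $2^j$ times the result to an integer $I_j$. Thus $\|I_j-2^jf\|_\infty\le3$, and $I_j$ needs $O(2^{\gamma j})$ gates since $\gamma>1$.

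The functions $D_0=I_0$ and $D_j=I_j-2I_{j-1}$ take values in $\{-9,\dots,9\}$. Through its level sets, $D_j$ is a combination, with bounded coefficients, of $O(1)$ sign functions of size at most $C_02^{\gamma j}$. Let $J=O(n)$ be the largest integer with $C_02^{\gamma J}\le S$. Then
\[
f=\sum_{j=0}^J2^{-j}D_j+g,\qquad\|g\|_\infty\le3\cdot2^{-J}=O(N^{-1/\gamma'}).
\]
Each term has $\|\cdot\|_*$-norm $O(1)$, so $\|f\|_*=O(n)$.

(LHS) Suppose $\|f\|_*\le1$, and fix an optimal decomposition. Then $\|f\|_\infty\le1$, so it suffices to show $\mathsf C(f,\epsilon;L_2(\pi))=O(n\epsilon^{-\gamma'})$ for $\epsilon<1$. If $\epsilon\le4N^{-1/\gamma'}$, a table with $O(N\log(2/\epsilon))=O(n\epsilon^{-\gamma'})$ gates does this.

Otherwise discard $g$, and discard the terms with $w_h>4/\epsilon$. Each of these two steps causes an error of at most $\epsilon/4$. Keep every remaining nonzero term independently with probability
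\[
p_h=\min\{1,\ 64|\beta_h|/(w_h\epsilon^2)\},
\]
and give it the coefficient $\beta_h/p_h\in[-1,1]$. The expected squared $L_2(\pi)$ error is at most $\sum_{p_h<1}\beta_h^2/p_h\le\epsilon^2/64$. Because $\gamma'\ge\max(2,\gamma)$, the expected number of gates is
\[
\sum_hp_hw_h^\gamma\le\frac{64}{\epsilon^2}\sum_h|\beta_h|w_h\cdot w_h^{\gamma'-2}\le\frac{64}{\epsilon^2}\Big(\frac4\epsilon\Big)^{\gamma'-2}.
\]
By Markov's inequality, some outcome has error at most $\epsilon/4$ and $O(\epsilon^{-\gamma'})$ gates. Round its coefficients to $O(n)$ bits, with total error at most $\epsilon/4$. Adding up the terms costs $O(n)$ gates each.
\end{proof}

\subsection{Risk Bounds}\label{sec:risk}

We prove Theorem \ref{thm:scaling} in three steps. Let $B=2^{db}$ with $b<M$, and cut $[0,1)^d$ into $B$ dyadic cells. Put
\[
\varphi(x)=2\min_{l\le d}\min(u_l,1-u_l),
\]
where $u$ is the fractional part of $2^bx$, and let $\varphi_i$ be $\varphi$ times the indicator of cell $i$. These vectors of $\R^\X$ are orthogonal and have a common Euclidean norm $\nu\asymp\sqrt{N/B}$. For $h\in\{\pm1\}^B$ we set
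\[
f_h=a\sum_ih_i\varphi_i=A\sum_ih_ie_i,\qquad e_i=\varphi_i/\nu,\qquad A=a\nu .
\]
The function $f_h/a$ is bounded by $1$ and $2^{b+1}$-Lipschitz. If $i\mapsto h_i$ is computed with $s$ gates, then $f_h$ is computed exactly with $s+O(n)$ gates. By \eqref{eq:exact},
\begin{equation}\label{eq:member}
f_h\in\mathcal B\quad\text{whenever}\quad0<a\le\frac1C\min\{B^{-\alpha/d},(s+n)^{-1/\gamma}\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:scaling}]
\textbf{1. Upper bounds.} Least squares over the functions that are constant on cells is a program of size at most $N+1$. Its risk is at most $B^{-2\alpha/d}+B/N$, which is $O(N^{-2\alpha/(2\alpha+d)})$ for $B\asymp N^{d/(2\alpha+d)}$.

Next define $\epsilon$ by $\epsilon^{-\gamma}=\min\{N^\tau,N^{\gamma/(2+\gamma)}\}/n^2$. Counting circuits and discretizing their scale gives functions $f_1,\dots,f_J$ that approximate every element of $\mathcal B$ within $2\epsilon$ in $L_\infty$, with $\ln J=O(n\epsilon^{-\gamma})$. In particular $J\le r$. Least squares over these functions solves \eqref{eq:program} for the convex hull of the points $(f_j,\frac12\|f_j\|_2^2)$. If $f_*$ is the closest one to $f$, then
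\[
\|\hat f-f\|_2^2\le\|f_*-f\|_2^2+\tfrac14\|\hat f-f_*\|_2^2+\max_j\eta_j,
\]
where $\eta_j=2\ip\xi{f_j-f_*}-\frac14\|f_j-f_*\|_2^2$. Since $\E e^{\eta_j/8}=1$, we have $\E\max_j\eta_j\le8\ln J$. It follows that $\E\|\hat f-f\|_2^2\le3\|f_*-f\|_2^2+16\ln J$, so the risk is $O(n\epsilon^2)$. The better of the two programs attains $N^{-\rho+o(1)}$.

\textbf{2. Statistical lower bound.} Take $B\asymp N^{\gamma/(2+\gamma)}$, $a=B^{-1/\gamma}/C$, and $h$ uniform. A table has $O(B)$ gates and $1/\gamma>\alpha/d$, so \eqref{eq:member} holds. We also have $A=O(1)$. The observations $\ip y{e_i}$ are independent, equal to $Ah_i$ plus standard Gaussian noise, and the rest of $y$ is independent of them and of $h$. Any estimator thus has Bayes risk at least $A^2/C$ in each of these coordinates. Its risk is at least $BA^2/(CN)\asymp N^{-2/(2+\gamma)}$. This settles the case $\tau\ge\frac\gamma{2+\gamma}$.

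\textbf{3. Computational lower bound.} Let $\tau<\frac\gamma{2+\gamma}$, and choose
\[
B\asymp N^{d/(2\alpha+d)},\qquad s=\lceil n^4N^\tau\rceil,\qquad a=\frac1n\min\{B^{-\alpha/d},s^{-1/\gamma}\}.
\]
Then $A=O(1/n)$. Since $\frac d{2\alpha+d}>\frac\gamma{2+\gamma}$, the ratio $B/\log r$ grows as a positive power of $N$. Let $h\in\{\pm1\}^B$ be the values, at the lower corners of the cells, of the random function of Proposition \ref{prop:kwise}. It is $k$-wise independent with $k\ge n^2\log r$, and $f_h\in\mathcal B$ by \eqref{eq:member}. We claim that every learner of budget $r$ satisfies
\begin{equation}\label{eq:claim}
\E_{h,\xi}\|\hat f-f_h\|_2^2>BA^2/n^3 .
\end{equation}
This gives a risk of at least $a^2/(Cn^3)=N^{-\rho-o(1)}$, as required. Suppose that \eqref{eq:claim} fails.

\emph{Reduction to $B$ dimensions.} Let $Pg=(\ip{e_i}g/A)_{i\le B}$, so that $Pf_h=h$. Write $\xi=\sum_iz_ie_i+\xi^\perp$, where $z$ is standard Gaussian and independent of $\xi^\perp$. Fix a value of $\xi^\perp$ for which $\E_{h,z}\|P\hat f-h\|_2^2\le B/n^3$. Let $K_j$ be the image of the $j$-th program under
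\[
(g,t)\mapsto\big(Pg,\ (t-\ip{\xi^\perp}g)/A\big).
\]
When the learner selects program $j$, the image $(u(h,z),t(h,z))$ of its solution maximizes $\ip{Ah+z}u-t$ over $K_j$.

Call $(h,z)$ a success if
\[
\|u(h,z)-h\|_2\le\sqrt B/n,\qquad\|z\|_2\le2\sqrt B,\qquad|\ip zh|\le B/n .
\]
By the Markov and Chebyshev inequalities, failure has probability at most $2/n$. Call $h$ good if it succeeds with probability at least $\frac12$ over $z$. Then $h$ is good with probability at least $1-4/n$. For each good $h$ there is an index $j(h)$ and a set $T_h$ of successful $z$, of Gaussian measure at least $1/(2r)$, on which the learner selects $j(h)$. Fix a point $z_h\in T_h$.

For each index $j$ in use, let $h^{(j)}$ maximize $t(h,z_h)$ among the good $h$ with $j(h)=j$, and let $t_j$ be the maximum. Define
\[
Q_j=\{u:\|u\|_2\le2\sqrt B,\ (u,t)\in K_j\text{ for some }t\le t_j\},
\]
and let $Q$ be the convex hull of these sets. By Section \ref{sec:basic}, $Q$ has size at most $r(r+B+3)$. It contains $u(h,z_h)$ for every good $h$. We bound its Gaussian width $\mathrm w(Q)=\E\sup_{u\in Q}\ip zu$ from both sides.

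\emph{The width is large.} Let $\Phi$ be the $\ell_1$ distance to $Q$. It has size at most $r(r+B+3)+2B\le r^3$, and $\osc\Phi\le2B$. We have $\Phi(h)\le B/n$ for good $h$ and $\Phi(h)\le3B$ always, so $\E\Phi(h)\le13B/n$. Theorem \ref{thm:compare} with $\lambda=24$ gives $\E\Phi(c\sigma)\le14B/n$, where $c=(768n)^{-1/2}$. Moreover $\sup_{u\in Q}\ip\sigma u\ge cB-\Phi(c\sigma)$. Conditioning on the signs of $z$ and using Jensen's inequality,
\begin{equation}\label{eq:wide}
\mathrm w(Q)\ge\E|z_1|\cdot\E\sup_{u\in Q}\ip\sigma u\ge\frac B{C\sqrt n}.
\end{equation}

\emph{The width is small.} Fix $j$, write $h=h^{(j)}$, and take any $z\in T_h$. Let $(\bar u,t_j)$ and $(u',t')$ be the solutions at $(h,z_h)$ and $(h,z)$. For $u\in Q_j$, the optimality of first $(u',t')$ and then $(\bar u,t_j)$ gives
\[
\ip{Ah+z}{u-u'}\le t_j-t'\le\ip{Ah+z_h}{\bar u-u'}\le3\sqrt B\cdot\frac{2\sqrt B}n .
\]
Consequently
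\begin{align*}
\ip zu&=\ip{Ah+z}{u-u'}-A\ip h{u-u'}+\ip z{u'-h}+\ip zh\\
&\le\frac{6B}n+4AB+\frac{2B}n+\frac Bn=O(B/n).
\end{align*}
So the $2\sqrt B$-Lipschitz function $F_j(z)=\sup_{u\in Q_j}\ip zu$ is $O(B/n)$ on a set of Gaussian measure at least $1/(2r)$. Gaussian concentration states that $\E e^{\eta(F_j-\E F_j)}\le e^{2B\eta^2}$ for all real $\eta$. The lower tail yields $\E F_j\le O(B/n)+\sqrt{8B\ln(2r)}$, and the upper tail yields
\[
\mathrm w(Q)=\E\max_jF_j\le\max_j\E F_j+\sqrt{8B\ln r}=O(B/n).
\]
This contradicts \eqref{eq:wide}, and proves \eqref{eq:claim}.
\end{proof}

\section{Conclusion}

Circuit size is convex in the HTMC regime, but auxiliary variables and semidefinite constraints do not shorten its description, at the scale of the exponents studied here. Theorems \ref{thm:sandwich}, \ref{thm:scaling} and \ref{thm:boolean} show this for approximating the norm, for learning, and for Boolean functions.

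The proofs also separate two hopes expressed at the end of \citep{jacot}: that sums of small circuits, and compositions of small circuits, might be handled one piece at a time. Sums are free, since the unit ball in part 2 of Theorem \ref{thm:boolean} contains every average of circuits of size $s$. A single composition is not. The functions of Proposition \ref{prop:kwise}, which drive the lower bounds on size, are parities of the functions $\mathrm{Tr}(q_{ab}x^{a+\ell b})$, each of size polynomial in $n$.

Our results do not cover gradient descent, or programs whose constraints depend on the labels other than through the selection allowed in Theorem \ref{thm:scaling}. We also leave open whether the factor $\sqrt n$ in Theorem \ref{thm:boolean} can be replaced by $1+o(1)$ at nearly the same size. Removing the margin altogether would be much harder. A polynomial-size circuit for the MCSP would give a polynomial-size linear program whose Boolean points are exactly $\mathcal F_s$ \citep{yan}, so ruling out such programs would prove $\mathrm{NP}\not\subset\mathrm{P/poly}$.

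\end{document}
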